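# Welfare Constraints in Incomplete Markets: Duality, Wealth Floors and Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an agent whose continuation utility must stay above a random floor at all times. The market is an incomplete semimartingale market, labor income need not be hedgeable, and utility may depend on time and state. We assume that a local martingale deflator exists, that income has a finite superhedging price, that a standard dual finiteness condition holds, and that the floor is initially finite and can be met. We prove that optimal consumption exists and is unique, that there is no duality gap, and that an endogenous wealth floor gives the same optimum as the welfare constraint. When prices are continuous and initial wealth exceeds its minimum, the value function is continuously differentiable. The marginal value of wealth is then a local martingale deflator reflected at a barrier that does not depend on initial wealth. This extends the duality theorem of Jeon and Kwak beyond complete markets. An example shows that reflection can occur while the welfare constraint is slack, so that the usual Lagrange multiplier need not exist.

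**Keywords:** welfare constraints, incomplete markets, unhedgeable income, convex duality, singular control, endogenous credit limit

## 1 Introduction

This paper concerns consumption and investment when the agent's continuation utility may never fall below a prescribed level. Such a restriction describes a minimum standard of welfare, or the participation constraint of a borrower who can default.

Jeon and Kwak (2022) solve the problem for a general utility function in the Black–Scholes market, with a constant wage and a constant floor. Their main theorem has three ingredients. The value function is conjugate to the value of a singular control problem. Optimal consumption has the form $I(Y_t/(1+Z_t))$, where $Y$ is a state price process and $1+Z$ is the running maximum of $1\vee(Y/\bar\nu)$ for a constant $\bar\nu$. Finally, wealth stays above an endogenous minimum. Ha, Jeon and Kim (2026) treat a finite horizon and a deterministic $C^{1,1}$ floor under power utility, and they cover hedgeable stochastic income by scaling. Both papers use a complete market and a free boundary problem in one state variable.

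We remove completeness, the Markov structure and all path regularity of the floor. Under Assumptions 1–3 below, we obtain the following results.

1. In a general semimartingale market, the duality relation holds on the whole feasible range of wealth. The optimal plan also solves a problem with a wealth floor and no welfare constraint (Theorem 1).
2. If prices are continuous, the running maximum formula holds with a local martingale deflator and a random barrier, whenever the initial marginal value is finite. The value function is continuously differentiable above the minimum wealth (Theorem 2). The filtration may have jumps, and marginal utility at zero may be finite.
3. The reflecting process cannot in general be interpreted as a multiplier of the welfare constraint. A single unhedgeable wage announcement in the Black–Scholes model is enough for that multiplier not to exist (Section 6.2).

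The third point is the main obstacle, since a proof cannot start from a dual minimizer. We work with a minimizing sequence and follow its duality gap through time. In the limit we obtain a nonnegative supermartingale for every competing strategy. For continuous prices, these supermartingales and Tanaka's formula show that reflection occurs only when no competing strategy has less wealth.

Several ideas come from earlier work. Cumulative multipliers are used by He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998) for borrowing constraints, and by Miao and Zhang (2015) for participation constraints. The link between participation constraints and wealth floors in complete markets is due to Alvarez and Jermann (2000); see Grochulski and Zhang (2011) for continuous time. General running maximum representations go back to Bank and El Karoui (2004). Our compactness arguments follow Föllmer and Kramkov (1997), Kramkov and Schachermayer (2003) and Žitković (2010).

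In incomplete markets, the closest work is Mostovyi and Sîrbu (2020). For an exogenous no-borrowing constraint, they factor the dual optimizer into an optional strong supermartingale deflator and a decreasing process. Here the wealth floor is endogenous, and for continuous prices the first factor is a local martingale. Local martingale dual optimizers without welfare constraints are obtained by Larsen and Žitković (2007) for continuous prices, and by Gu, Lin and Yang (2016) for a random endowment in a Brownian filtration. Larsen, Soner and Žitković (2020) show that an unhedgeable endowment can make a value function nondifferentiable.

Section 2 sets up the model and Section 3 the dual problem. Section 4 constructs the marginal value of wealth. Section 5 states the main theorems, Section 6 gives examples, and Section 7 concludes. The Appendix contains the proofs.

## 2 Model

The filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ satisfies the usual conditions, and $\mathcal F_0$ is trivial. We write $\mathbb E_\tau=\mathbb E[\,\cdot\mid\mathcal F_\tau]$, and "a.e." refers to $\mathbb P\otimes dt$. For a process started at $\tau$, martingale properties are understood on each set of a suitable countable $\mathcal F_\tau$-partition.

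**Financial Market:** All amounts are in units of the riskless asset. Risky prices form a $d$-dimensional semimartingale $S$. Let $\mathcal D$ be the set of *deflators*: strictly positive local martingales $H$ with $H_0=1$ such that $HS$ is a local martingale. Income is paid at a progressively measurable rate $e\ge0$.

**Assumption 1.** *$\mathcal D\neq\emptyset$ and $\sup_{H\in\mathcal D}\mathbb E\int_0^\infty H_te_t\,dt<\infty$.*

**Preference:** The felicity $U(t,\omega,c)$ includes discounting and is progressively measurable for each $c$. In $c$, it is strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $U'(\infty)=0$. The values $U(0)\ge-\infty$ and $U'(0)\le\infty$ are defined as limits. We usually omit $(t,\omega)$. For $y>0$, put
$$\tilde U(y)=\max_{c\ge0}\,(U(c)-yc),$$
and let $I(y)$ be the maximizer.

**Assumption 2.** *There is $H^\circ\in\mathcal D$ such that $\mathbb E\int_0^\infty\tilde U^+(yH_t^\circ)\,dt<\infty$ for every $y>0$.*

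The continuation value of a consumption plan is $W_t(c)=\mathbb E_t\int_t^\infty U(c_s)\,ds$, taken in its càdlàg version. The welfare floor $P$ is an optional process with values in $[-\infty,\infty)$.

**Admissible Strategies:** Let $\tau$ be a finite stopping time. A *strategy from $\tau$* is a pair $(X,c)$ with
$$X_t=X_\tau+\int_\tau^t\pi_s\,dS_s+\int_\tau^t(e_s-c_s)\,ds,\qquad t\ge\tau.$$
Here $X_\tau$ is finite and $\mathcal F_\tau$-measurable, $\pi$ is predictable and $S$-integrable, and $c\ge0$ is progressively measurable and locally integrable. The strategy is *solvent* if it respects the natural debt limit
$$H_tX_t+\mathbb E_t\int_t^\infty H_se_s\,ds\ge0\qquad(t\ge\tau,\ H\in\mathcal D).$$
Let $\mathcal A_\tau$ be the set of solvent strategies from $\tau$ that satisfy $\mathbb E_\tau\int_\tau^\infty|U(c_t)|\,dt<\infty$ and the *welfare constraint*
$$W_\sigma(c)\ge P_\sigma\quad\text{for all finite stopping times }\sigma\ge\tau.\tag{1}$$

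The set $\mathcal A_\tau$ is stable under mixing with $\mathcal F_\tau$-measurable weights, under pasting along countable $\mathcal F_\tau$-partitions, and under adding a nonnegative self-financing wealth process to $X$. Its elements restrict to elements of $\mathcal A_\sigma$ for $\sigma\ge\tau$.

**Assumption 3.** *$P_0>-\infty$ and $\mathcal A_0\ne\emptyset$.*

**Problem 1 (Primal Problem).** With $\sup\emptyset=-\infty$, find
$$V(x)=\sup\{W_0(c):(X,c)\in\mathcal A_0,\ X_0=x\}.$$

The least wealth needed to meet the floor from $\tau$ onward is
$$\underline X_\tau=\operatorname{ess\,inf}\{X_\tau:(X,c)\in\mathcal A_\tau\},\qquad \bar x=\underline X_0.$$
It is finite by solvency and Assumption 3.

**Remark 1.** The model of Jeon and Kwak (2022) has $U(t,c)=\mathrm e^{-\beta t}u(\mathrm e^{rt}c)$, $e_t=\epsilon\,\mathrm e^{-rt}$ and $P_t=p\,\mathrm e^{-\beta t}$, with $S$ the discounted Black–Scholes price. Their Lemma 2 and Proposition 1 give Assumption 2. Their Assumption 3 provides a constant consumption level that meets the floor.

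A finite horizon $T$ with bequest utility $U_B$ is also covered. Stop $S$ and the filtration at $T$. For $t>T$, set $e_t=0$, $P_t=-\infty$ and $U(t,c)=\mathrm e^{T-t}U_B(\mathrm e^{t-T}c)$. By Jensen's inequality, the best continuation value at $T$ is $U_B(X_T)$.

## 3 A Dual Optimization Problem

We first put the budget constraint in static form. Define the cost of a plan by
$$\mathsf p(c)=\sup_{H\in\mathcal D}\mathbb E\int_0^\infty H_t(c_t-e_t)\,dt.$$

**Lemma 1.**

*(a) If $(X,c)$ is solvent from $\tau$ and $H\in\mathcal D$, then*
$$K_t=H_tX_t-\mathbb E_t\int_t^\infty H_s(c_s-e_s)\,ds$$
*is a nonnegative supermartingale on $[\tau,\infty)$.*

*(b) A plan $c$ is part of a solvent strategy with $X_0=x$ if and only if $\mathsf p(c)\le x$.*

*Proof.* See Appendix A. □

Let $\mathcal T$ be the set of $[0,\infty]$-valued stopping times $\tau$ for which $P_\tau1_{\{\tau<\infty\}}$ is integrable. When $U(c)$ is integrable, (1) holds from time $0$ if and only if
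$$\mathbb E\int_\tau^\infty U(c_t)\,dt\ge\mathbb E[P_\tau;\tau<\infty]\quad\text{for all }\tau\in\mathcal T.\tag{2}$$
Indeed, if (1) fails at $\sigma$, take $\tau=\sigma$ on $\{W_\sigma(c)<P_\sigma,\ |P_\sigma|\le k\}$ and $\tau=\infty$ elsewhere, with $k$ large.

Let $\Pi$ be the set of finite sums $Z=\sum_iz_i1_{[\tau_i,\infty)}$ with constants $z_i\ge0$ and $\tau_i\in\mathcal T$. We set $Z_{0-}=0$ and
$$\mathfrak L(y;H,Z)=\mathbb E\left[\int_0^\infty\left((1+Z_t)\tilde U\Big(\frac{yH_t}{1+Z_t}\Big)+yH_te_t\right)dt-\int_{[0,\infty)}P_t\,dZ_t\right].$$
This lies in $(-\infty,\infty]$, because the first integrand dominates $(1+Z)U(c)-yHc$ for any $(X,c)\in\mathcal A_0$.

**Problem 2 (Dual Problem).** For $y>0$, find
$$J(y)=\inf_{H\in\mathcal D,\ Z\in\Pi}\mathfrak L(y;H,Z).$$

We need a dynamic form of weak duality. Fix $(y,H,Z)$ with $\mathfrak L(y;H,Z)<\infty$, and put
$$\Upsilon^{H,Z}=\frac{yH}{1+Z},\qquad \phi(v,c)=\tilde U(v)-U(c)+vc\ge0.$$
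The *gap process* of $(X,c)\in\mathcal A_\tau$ is
$$G_t(X,c)=yK_t+\mathbb E_t\left[\int_t^\infty(1+Z_s)\phi(\Upsilon_s^{H,Z},c_s)\,ds+\int_{(t,\infty)}(W_s(c)-P_s)\,dZ_s\right].\tag{3}$$

**Lemma 2.** *The process $G(X,c)$ is a nonnegative supermartingale on $[\tau,\infty)$, and*
$$G_t(X,c)=yH_tX_t-(1+Z_t)W_t(c)+Q_t,\tag{4}$$
*where $Q$ does not depend on the strategy. If $\tau=0$, then*
$$G_0(X,c)+Z_0(W_0(c)-P_0)=\mathfrak L(y;H,Z)+yX_0-W_0(c).\tag{5}$$
*In particular, $V(x)\le J(y)+xy$.*

*Proof.* See Appendix B. □

## 4 Solution Analysis

**Proposition 1.** *For each $x\ge\bar x$, Problem 1 has a solution, and optimal consumption is unique a.e. On $[\bar x,\infty)$, the function $V$ is finite, continuous, strictly increasing and strictly concave.*

*Proof.* See Appendix C. □

**Proposition 2.** *For every $y>0$, $J(y)=\sup_{x\ge\bar x}(V(x)-xy)<\infty$.*

*Proof.* See Appendix D. □

In the rest of this section, fix $x\ge\bar x$ with $V'(x+)<\infty$. This condition is automatic for $x>\bar x$. Let $(X^*,c^*)$ be optimal and write $W^*=W(c^*)$. The next result takes the place of a dual minimizer.

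**Proposition 3.** *Let $y$ be any supergradient of $V$ at $x$ if $x>\bar x$, and let $y=V'(\bar x+)$ if $x=\bar x$. There is a strictly positive càdlàg supermartingale $\Upsilon$ with $\Upsilon_0=y$ and the following properties.*

*(a) $c^*=I(\Upsilon)$ a.e.*

*(b) For every $\tau$ and every $(X,c)\in\mathcal A_\tau$,*
$$R_t:=\Upsilon_t(X_t-X_t^*)-(W_t(c)-W_t^*)\ge0,\qquad t\ge\tau.\tag{6}$$

*(c) If $\tau=q$ is deterministic, then $R_t+\int_q^t\rho_s\,ds$ is a supermartingale on $[q,\infty)$, where*
$$\rho=U(c^*)-U(c)+\Upsilon(c-c^*)\ge0.$$

*Proof.* See Appendix E. □

Where $c^*=0$, property (a) does not determine $\Upsilon$. We select a canonical process through the conditional value function. For a bounded stopping time $\sigma$ and an $\mathcal F_\sigma$-measurable $\xi>\underline X_\sigma$, let
$$V_\sigma(\xi)=\operatorname{ess\,sup}\{W_\sigma(c):(X,c)\in\mathcal A_\sigma,\ X_\sigma\le\xi\}.$$
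Appendix F shows that this is the value at $\xi$ of a finite, nondecreasing, concave random function on $(\underline X_\sigma,\infty)$. We denote its right derivative by $V_\sigma'(\cdot+)$ and extend both functions to $\underline X_\sigma$ by limits.

**Proposition 4.** *There is a strictly positive càdlàg process $\Gamma\le\Upsilon$ such that, for all bounded stopping times $\sigma$,*
$$W_\sigma^*=V_\sigma(X_\sigma^*),\qquad\Gamma_\sigma=V_\sigma'(X_\sigma^*+).\tag{7}$$
*Moreover, $c^*=I(\Gamma)$ a.e., and $\Gamma N$ is a supermartingale for every strictly positive self-financing wealth process $N$.*

*Proof.* See Appendix F. □

## 5 Duality Theorem and Optimal Strategies

Our first theorem allows prices to jump.

**Theorem 1.** *Let Assumptions 1–3 hold and let $x\ge\bar x$.*

*(a) Problem 1 has a unique optimal consumption plan $c^*$, and*
$$V(x)=\inf_{y>0}\,[J(y)+xy],\qquad\bar x=-\lim_{y\to\infty}\frac{J(y)}{y}.\tag{8}$$
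*The function $J$ is finite and $C^1$. A number $y$ attains the infimum if and only if $x=-J'(y)$, and such a $y$ exists when $x>\bar x$.*

*(b) Maximize $W_0(c)$ over all solvent strategies with $X_0=x$ and*
$$X_\sigma\ge\underline X_\sigma\quad\text{for all finite stopping times }\sigma,\tag{9}$$
*without imposing (1). This problem has value $V(x)$, and its unique optimal consumption plan is $c^*$.*

*(c) If $V'(x+)<\infty$, then $c^*=I(\Gamma)$ a.e., with $\Gamma$ as in (7).*

*(d) If $U'(0)=\infty$ a.e., then $V$ is $C^1$ on $(\bar x,\infty)$.*

*Proof.* See Appendix G. □

An irregular floor can cause the required wealth to drop abruptly, and continuous wealth cannot follow such a drop. We therefore define the barrier through the least wealth with which the agent can *arrive* at a given time. For a bounded stopping time $\sigma>0$, put
$$b_\sigma=\operatorname*{ess\,inf}_{q\in\mathbb Q_+,\ (X,c)\in\mathcal A_q}\big(X_\sigma1_{\{q<\sigma\}}+\infty\cdot1_{\{q\ge\sigma\}}\big),$$
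where $\mathbb Q_+$ includes $0$. Set $b_0=\bar x$. Then $\underline X_\sigma\le b_\sigma\le X_\sigma$ for all $(X,c)\in\mathcal A_0$. The *barrier* is
$$\bar\nu_\sigma=V_\sigma'(b_\sigma+)\in(0,\infty].$$
Neither $b_\sigma$ nor $\bar\nu_\sigma$ depends on initial wealth.

**Theorem 2.** *Let Assumptions 1–3 hold and let $S$ be continuous.*

*(a) The function $V$ is $C^1$ on $(\bar x,\infty)$. For $x>\bar x$, the unique minimizer in (8) is $V'(x)$.*

*Now let $x\ge\bar x$ with $y^*:=V'(x+)<\infty$, and let $(X^*,c^*)$ be optimal.*

*(b) There are a unique $H^*\in\mathcal D$ and a unique predictable nondecreasing càdlàg process $Z^*$ with $Z_0^*=0$ such that, with $Y^*=y^*H^*$,*
$$V_\sigma'(X_\sigma^*+)=\frac{Y_\sigma^*}{1+Z_\sigma^*}$$
*for all bounded stopping times $\sigma$. Optimal consumption is*
$$c_t^*=I\Big(\frac{Y_t^*}{1+Z_t^*}\Big)\quad\text{a.e.}$$

*(c) For every bounded stopping time $\sigma>0$, we have $X_\sigma^*\ge b_\sigma$, with equality a.s. on $\{\sigma\in\operatorname{supp}dZ^*\}$.*

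*(d) For every $t\ge0$,*
$$1+Z_t^*=\max\Big\{1,\ \operatorname*{ess\,sup}_{\sigma\le t}\frac{Y_\sigma^*}{\bar\nu_\sigma}\Big\},\tag{10}$$
*where $\sigma$ ranges over stopping times.*

*Proof.* See Appendix H. □

**Remark 2.** The deflator $H^*$ is part of the solution and may depend on $x$. At this level of generality we do not obtain closed forms for $H^*$, the barrier or the portfolio.

## 6 Examples and Implications

### 6.1 The Black–Scholes model

Take the first model of Remark 1. Jeon and Kwak (2022, Theorems 1 and 2) show that $V(x)=v(x+\epsilon/r)$, where $v$ does not depend on $\epsilon$. The function $v$ is strictly increasing and concave on an interval $[m,\infty)$, with $v(m)=p$ and $v'(m+)=\bar\nu<\infty$.

Stationarity gives $V_\sigma(\xi)=\mathrm e^{-\beta\sigma}V(\mathrm e^{r\sigma}\xi)$. Restarting their optimal strategy from minimum wealth at times $q\uparrow\sigma$ gives $b_\sigma=\underline X_\sigma=\mathrm e^{-r\sigma}\bar x$. Hence $\bar\nu_\sigma=\mathrm e^{(r-\beta)\sigma}\bar\nu$, and (10) is their running maximum formula. In this model, $Z^*$ increases only when the welfare constraint binds.

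### 6.2 An unhedgeable wage announcement

Keep the Black–Scholes market, with Brownian motion $B$ and market price of risk $\theta>0$. Let $u(c)=2\sqrt c$, $2\beta>r+\theta^2$ and $p>0$. The wage is zero before a fixed date $T$ and equals $\epsilon$ afterwards. Here $\epsilon$ is uniform on $(0,1)$, independent of $B$, and revealed at $T$. Assumptions 1–3 hold, with $H^\circ=\mathcal E(-\theta B)$. Since $\mathbb E\,v(m+\epsilon/r)>p$, we can choose $T>0$ so small that
$$w:=\mathrm e^{-\beta T}\,\mathbb E\,v(m+\epsilon/r)>p.$$

Let $x>\bar x$. Conditionally on $\mathcal F_T$, the remaining problem is that of Section 6.1. Therefore
$$\underline X_T=\mathrm e^{-rT}(m-\epsilon/r),\qquad V_T(\xi)=\mathrm e^{-\beta T}v(\mathrm e^{rT}\xi+\epsilon/r).$$
Wealth is continuous, so $X_T^*$ is independent of $\epsilon$. The inequality $X_T^*\ge\underline X_T$ then forces $\mathrm e^{rT}X_T^*\ge m$. By (7),
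$$W_T^*\ge\mathrm e^{-\beta T}v(m+\epsilon/r)>P_T.$$
As $u\ge0$, we also have $W_t^*-P_t\ge w-p>0$ for $t<T$. Thus the welfare constraint is slack throughout $[0,T]$, including at left limits.

On the other hand, $\Gamma_T\le\mathrm e^{(r-\beta)T}\bar\nu$ is bounded. Every $H\in\mathcal D$ equals $H^\circ$ on $[0,T)$, so $\mathbb E[H_T\mid\mathcal F_{T-}]=H_T^\circ$ is unbounded. Hence $\Gamma_T$ cannot be a constant multiple of $H_T$. This has two consequences.

First, $\mathbb P(Z_T^*>0)>0$, although the welfare constraint does not bind on $[0,T]$.

Second, there is no representation $c^*=I(yH/(1+Z))$ with $H\in\mathcal D$ and a nondecreasing càdlàg $Z$, $Z_{0-}=0$, whose increments are carried by $\{W^*=P\}\cup\{W_-^*=P_-\}$. Such a $Z$ would vanish on $[0,T]$. Injectivity of $I$ and right-continuity would then give $\Gamma_T=yH_T$. By (3) and (5), the infimum defining $J(V'(x))$ is therefore not attained.

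Economically, the agent must hold enough wealth for the worst possible wage, even though the realized wage is almost surely better.

### 6.3 A kink caused by a price jump

Differentiability can fail when neither Theorem 1(d) nor Theorem 2(a) applies. Let $S$ be constant except for a jump $\zeta$ at time $1$, which generates all information. Let $\zeta=1,-1,-2$ with probabilities $0.98,\,0.01,\,0.01$, and put $k=1,2,1$ in these states. Take $e=0$, $P_0=0$, $P_1=\log k$, and $P=-\infty$ at other times. Let
$$U(t,c)=\begin{cases}(1-\mathrm e^{-c})/10,&t<1,\\ \mathrm e^{1-t}\log(\mathrm e^{t-1}c),&t\ge1.\end{cases}$$
Assumptions 1–3 hold.

With wealth $a$ just before time $1$, the agent maximizes $f(a,\pi)=\mathbb E\log(a+\pi\zeta)$ subject to
$$1-a\le\pi\le\min\{a-2,\ (a-1)/2\}.$$
We have $f_a(3,1)=0.26$ and $f_\pi(3,1)=0.22$, so the upper bound is optimal for $a$ near $3$. The resulting concave value has left slope $0.48$ and right slope $0.37$ at $3$. Both exceed the marginal utility of consuming before time $1$, so no such consumption occurs for $x$ near $3$. Hence $V'(3-)=0.48$ and $V'(3+)=0.37$.

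## 7 Concluding Remarks

Under Assumptions 1–3, duality and the endogenous wealth floor survive market incompleteness. With continuous prices, so do differentiability and the running maximum formula. What changes is the cause of reflection. It is triggered by minimum wealth, which the agent may reach while welfare is strictly above its floor. Theorem 2 does not cover price jumps, and computing the barrier in specific incomplete models remains a separate task.

## Appendix

### A Proof of Lemma 1

**(a)** By integration by parts,
$$A_t=H_tX_t+\mathbb E_t\int_t^\infty He\,ds+\int_\tau^tHc\,ds$$
is a $\sigma$-martingale. Solvency gives $A_t\ge\int_\tau^tHc\,ds\ge0$. A nonnegative $\sigma$-martingale is a local martingale (Ansel and Stricker, 1994), and hence a supermartingale. Thus $K_t=A_t-\mathbb E_t\int_\tau^\infty Hc\,ds$ is a nonnegative supermartingale.

**(b)** Necessity is the inequality $K_0\ge0$. For sufficiency we use the optional decomposition theorem of Stricker and Yan (1998): if $F\ge0$ is càdlàg and $HF$ is a supermartingale for all $H\in\mathcal D$, then $F=F_0+\int\pi\,dS-C$, where $C$ is nondecreasing and $C_0=0$.

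Let $\mathsf p(c)\le x$, and let $f$ be either $e$ or $c-e$. Then $\sup_H\mathbb E\int_0^\infty H|f|\,dt<\infty$. Set
$$M_t^f=\operatorname*{ess\,sup}_{H\in\mathcal D}\ \frac1{H_t}\,\mathbb E_t\int_t^\infty Hf\,ds.$$
Deflators can be pasted at time $t$ on $\mathcal F_t$-sets. Hence this family is directed upward, and $HM^f+\int_0^\cdot Hf\,ds$ is a supermartingale for each $H$. Its rational right limits satisfy $M_{t+}^f\le M_t^f$. The reverse inequality holds because each member of the family is right-continuous. So $M^f$ has a càdlàg version, and integration by parts shows that $H(M^f+\int_0^\cdot f\,ds)$ is a local supermartingale.

For $f=e$ this process is nonnegative. Optional decomposition gives a self-financing $N\ge M^e+\int_0^\cdot e\,ds$. Since $M^{c-e}\ge-M^e$, the theorem also applies to the nonnegative process $M^{c-e}+\int_0^\cdot(c-e)\,ds+N$. Subtracting $N$, we obtain $\pi$ such that
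$$X:=x+\int_0^\cdot\pi\,dS+\int_0^\cdot(e-c)\,ds\ge M^{c-e}.$$
This strategy is solvent. □

### B Proof of Lemma 2

Conditioning at the jump times of $Z$ gives
$$\mathbb E_t\int_t^\infty(1+Z_s)U(c_s)\,ds=(1+Z_t)W_t(c)+\mathbb E_t\int_{(t,\infty)}W_s(c)\,dZ_s.$$
Substitution in (3) yields (4), with
$$Q_t=\mathbb E_t\left[\int_t^\infty\big((1+Z)\tilde U(\Upsilon^{H,Z})+yHe\big)\,ds-\int_{(t,\infty)}P\,dZ\right].$$
In particular, $G$ is finite. Each term in (3) is a nonnegative supermartingale. Finally, $Q_0-Z_0P_0=\mathfrak L(y;H,Z)$, which gives (5). □

### C Proof of Proposition 1

Let $\mathcal C$ be the convex set of plans $c$ such that $U(c)$ is integrable and (2) holds. By Lemma 1,
$$V(x)=\sup\{W_0(c):c\in\mathcal C,\ \mathsf p(c)\le x\}.$$
The bound $U(c)\le\tilde U^+(H^\circ)+H^\circ c$ gives $V<\infty$. It also shows that $U^+(c)$ is integrable whenever $\mathsf p(c)<\infty$.

Let $c^n\in\mathcal C$ with $\mathsf p(c^n)\le x_n\to x$. Then $\mathbb E\int H^\circ c^n\,dt\le C$ for a constant $C$. By Komlós' theorem, convex combinations $\hat c^n\in\operatorname{conv}(c^n,c^{n+1},\dots)$ converge a.e. to a finite $c$. Fatou's lemma gives $\mathsf p(c)\le x$.

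For $\delta>0$, the functions $U(\hat c^n)-\delta H^\circ\hat c^n$ have the integrable upper bound $\tilde U^+(\delta H^\circ)$. Hence, for every $\tau\in\mathcal T$,
$$\limsup_n\mathbb E\int_\tau^\infty U(\hat c^n)\,dt\le\mathbb E\int_\tau^\infty U(c)\,dt+\delta C.$$
Let $\delta\downarrow0$. The case $\tau=0$ shows that $U(c)$ is integrable, since $P_0$ is finite. It follows that $c\in\mathcal C$ and $W_0(c)\ge\liminf_nW_0(c^n)$.

This proves feasibility at $\bar x$, existence of optimizers, and upper semicontinuity of $V$. Adding $\delta\mathrm e^{-t}$ to consumption costs at most $\delta$, so $V$ is strictly increasing. Strict concavity of $U$ then gives uniqueness and strict concavity of $V$. Continuity follows from concavity in the interior, and from monotonicity and upper semicontinuity at $\bar x$. □

### D Proof of Proposition 2

Let $\mathcal D^\circ=\{\lambda H^\circ+(1-\lambda)H:0<\lambda\le1,\ H\in\mathcal D\}$. This set is convex, and $\mathsf p(c)$ is unchanged if $\mathcal D$ is replaced by $\mathcal D^\circ$. For $a=(H,Z)\in\mathcal D^\circ\times\Pi$ and any finite progressively measurable $c\ge0$, set
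$$f_a(c)=\mathbb E\int_0^\infty\big((1+Z)U(c)-yH(c-e)\big)\,dt-\mathbb E\int_{[0,\infty)}P\,dZ.$$
If $H\ge\lambda H^\circ$ and $Z\le z$, then
$$(1+Z)U(c)-yHc\le(1+z)\tilde U^+\Big(\frac{\lambda yH^\circ}{2(1+z)}\Big)-\frac{\lambda y}2H^\circ c.\tag{11}$$
Thus $f_a$ is bounded above, concave in $c$ and affine in $a$. By (11) and Fatou's lemma, its upper level sets are closed and bounded in probability under $\mathbb P\otimes\mathrm e^{-t}dt$.

Pointwise maximization gives $\sup_cf_a(c)=\mathfrak L(y;H,Z)$. If $f_{(H^\circ,0)}(c)>-\infty$, then (11) shows that $H^\circ c$ and $U(c)$ are integrable. By (2), $\inf_af_a(c)$ therefore equals $W_0(c)-y\,\mathsf p(c)$ on $\mathcal C$ and $-\infty$ elsewhere. Consequently,
$$\sup_c\inf_af_a(c)=\sup_{x\ge\bar x}(V(x)-xy)<\infty.$$

Let $\alpha$ exceed this number. The sets $\{f_a\ge\alpha\}$ have empty intersection. By Žitković (2010, Theorem 3.1), a family of closed convex subsets of $L_+^0$ that are bounded in probability has nonempty intersection if every finite subfamily does. So there are $a_1,\dots,a_k$ with $\bigcap_i\{f_{a_i}\ge\alpha\}=\emptyset$.

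The nonempty convex set
$$\{u\in\mathbb R^k:\text{ for some }c,\ u_i\le f_{a_i}(c)\text{ for all }i\}$$
is disjoint from $[\alpha,\infty)^k$. Separation gives a probability vector $(\lambda_i)$ such that $\sum_i\lambda_if_{a_i}(c)\le\alpha$ whenever all the $f_{a_i}(c)$ are finite.

For $\eta\in(0,1)$, put $a^\eta=\sum_i((1-\eta)\lambda_i+\eta/k)\,a_i$. These weights are strictly positive, so for every $c$,
$$f_{a^\eta}(c)\le(1-\eta)\alpha+\eta\max_i\sup f_{a_i}.$$
Letting $\eta\downarrow0$ gives $J(y)\le\alpha$. Together with weak duality, this proves the claim. □

### E Proof of Proposition 3

**Step 1: Approximate multipliers.** Since $V$ is strictly increasing, $y>0$. Proposition 2 gives $V(x)=J(y)+xy$. Choose $(H^n,Z^n)$ such that
$$g_n:=\mathfrak L(y;H^n,Z^n)+xy-V(x)\le2^{-n}.$$
Write $\Upsilon^n=\Upsilon^{H^n,Z^n}$, and let $\hat G^n=G^n/(1+Z^n)$ be the normalized gap process. Each $\Upsilon^n$ is a supermartingale with $\Upsilon_0^n\le y$.

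By (3) and (5), both $\mathbb E\hat G_t^n(X^*,c^*)$ and $\mathbb E\int_0^\infty\phi(\Upsilon^n,c^*)\,dt$ are at most $g_n$. Therefore
$$\hat G_t^n(X^*,c^*)\to0\ \text{ a.s. for each }t,\qquad\phi(\Upsilon^n,c^*)\to0\ \text{ a.e.}\tag{12}$$

Let $(X,c)\in\mathcal A_\tau$. Since $Z^n$ is nondecreasing, (3) gives, on $\{\tau\le s\}$ and for $s\le t$,
$$\hat G_s^n(X,c)\ge\mathbb E_s\left[\hat G_t^n(X,c)+\int_s^t\phi(\Upsilon^n,c)\,du\right]\ge0.\tag{13}$$
By (4) and the definition of $\phi$,
$$\hat G^n(X,c)=\hat G^n(X^*,c^*)+\Upsilon^n(X-X^*)-(W(c)-W^*),\tag{14}$$
$$\phi(\Upsilon^n,c)=\phi(\Upsilon^n,c^*)+U(c^*)-U(c)+\Upsilon^n(c-c^*).\tag{15}$$

**Step 2: The limit.** By Komlós' theorem, convex combinations of the tails of $(\Upsilon^n)$ converge a.e. to a finite process $\Upsilon'$. By Fubini's theorem, they converge a.s. at each time in a set $\Lambda\subset(0,\infty)$ of full Lebesgue measure. By Fatou's lemma, $(\Upsilon_t')_{t\in\Lambda}$ is a supermartingale with expectation at most $y$.

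Let $\Upsilon$ be its right limit along a countable dense subset of $\Lambda$. This is a càdlàg supermartingale. We have $\Upsilon_t=\Upsilon_t'$ a.s., except at the countably many discontinuities of $t\mapsto\mathbb E\Upsilon_t'$. We remove those times from $\Lambda$.

Apply the same convex combinations to (15), with $c$ a positive rational constant $a$. By (12),
$$U(a)-\Upsilon a\le U(c^*)-\Upsilon c^*\quad\text{a.e.}$$
Since $U$ is strictly increasing, it follows that $\Upsilon>0$ and $c^*=I(\Upsilon)$ a.e. A nonnegative supermartingale stays at zero once it or its left limit reaches zero. Thus $\Upsilon$ and $\Upsilon_-$ are strictly positive. This proves (a).

**Step 3: The inequalities.** Apply the convex combinations to (13)–(15). By (12) and Fatou's lemma, for $s\le t$ in $\Lambda$ we have, on $\{\tau\le s\}$,
$$R_s\ge0,\qquad R_s\ge\mathbb E_s\Big[R_t+\int_s^t\rho\,du\Big].$$
The process $R$ is right-continuous, so (b) follows. Approximate arbitrary $s<t$ from the right by points of $\Lambda$. Truncation, Fatou's lemma and right-continuity of the filtration then give (c).

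**Step 4: The initial value.** For $(X,c)\in\mathcal A_0$, identity (5) gives
$$g_n+y(X_0-x)-(W_0(c)-W_0^*)\ge\mathbb E\hat G_t^n(X,c).$$
Pass to the limit as above, and then let $t\downarrow0$ in $\Lambda$. The right side has lower limit at least $R_0$, so
$$(y-\Upsilon_0)(X_0-x)\ge0.$$
Taking $X_0>x$ gives $\Upsilon_0\le y$. If $x>\bar x$, taking $X_0=\bar x$ gives equality. If $x=\bar x$, then (6) at time $0$ gives $\Upsilon_0\ge V'(\bar x+)=y$. □

### F Proof of Proposition 4

**Step 1: The conditional value function.** The family defining $\underline X_\sigma$ is directed downward. Pasting a sequence that decreases to the essential infimum gives a strategy with $X_\sigma\le\xi$ for each $\xi>\underline X_\sigma$. The value $V_\sigma(\xi)$ is finite by $U(c)\le\tilde U^+(H^\circ)+H^\circ c$ and Lemma 1(a).

The stability properties of $\mathcal A_\sigma$ make $V_\sigma$ nondecreasing and concave. They also give $V_\sigma(\xi)=V_\sigma(\xi')$ on $\{\xi=\xi'\}$. Hence the values $V_\sigma(\underline X_\sigma+a)$, for rational $a>0$, extend pathwise to a concave function. This function represents $V_\sigma(\xi)$ for every $\xi>\underline X_\sigma$: approximate $\xi-\underline X_\sigma$ from both sides by positive rational-valued random variables.

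By (6), for $\delta>0$,
$$W_\sigma^*\le V_\sigma(X_\sigma^*+\delta)\le W_\sigma^*+\delta\Upsilon_\sigma.$$
So $V_\sigma(X_\sigma^*)=W_\sigma^*$ and $\gamma(\sigma):=V_\sigma'(X_\sigma^*+)\le\Upsilon_\sigma$. By concavity, and because cash can be added to any strategy,
$$\gamma(\sigma)=\operatorname*{ess\,sup}_{(X,c)\in\mathcal A_\sigma}r_\sigma(X,c),\qquad r_\sigma(X,c)=\frac{(W_\sigma(c)-W_\sigma^*)^+}{X_\sigma-X_\sigma^*}\,1_{\{X_\sigma>X_\sigma^*\}}.\tag{16}$$
This family is directed upward. Pasting with $(X^*,c^*)$ shows that $\gamma(\sigma)=\gamma(\sigma')$ on $\{\sigma=\sigma'\}$.

**Step 2: A supermartingale inequality.** Let $\tau\le\sigma$ be bounded stopping times, let $N>0$ be self-financing, and let $(X,c)\in\mathcal A_\sigma$. For $\delta>0$, put
$$A_\delta=\Big\{r_\sigma(X,c)>0,\ \mathbb E_\sigma\int_\sigma^\infty|U(c)|\,dt\le1/\delta\Big\},\qquad\lambda_\delta=1_{A_\delta}\min\Big\{1,\frac{\delta N_\sigma}{X_\sigma-X_\sigma^*}\Big\}.$$
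Follow $(X^*+\delta N,c^*)$ from $\tau$ to $\sigma$. Then follow $(1-\lambda_\delta)(X^*,c^*)+\lambda_\delta(X,c)$, keeping the nonnegative remainder in cash.

This strategy is solvent and satisfies the integrability condition. Before $\sigma$ its continuation value is at least $W^*$. From $\sigma$ onward, (1) holds by concavity. So it belongs to $\mathcal A_\tau$, and (16) gives
$$\delta N_\tau\gamma(\tau)\ge\mathbb E_\tau\big[\lambda_\delta(W_\sigma(c)-W_\sigma^*)\big].$$
Divide by $\delta$, let $\delta\downarrow0$, and take the directed supremum over $(X,c)$. Monotone convergence yields
$$N_\tau\gamma(\tau)\ge\mathbb E_\tau[N_\sigma\gamma(\sigma)].\tag{17}$$

**Step 3: A càdlàg version.** By (17) with $N=1$, the right limits of $\gamma$ along rational times define a càdlàg supermartingale $\Gamma\le\Upsilon$. Let $\sigma_k>\sigma$ be bounded dyadic-valued stopping times decreasing to $\sigma$. Then $\gamma(\sigma_k)\to\Gamma_\sigma$, so (17) and Fatou's lemma give $\gamma(\sigma)\ge\Gamma_\sigma$.

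Conversely, let $(X,c)\in\mathcal A_\sigma$. On $\{X_\sigma>X_\sigma^*\}$, right-continuity gives
$$r_\sigma(X,c)=\lim_kr_{\sigma_k}(X,c)\le\Gamma_\sigma.$$
Thus $\gamma(\sigma)=\Gamma_\sigma$. This proves (7), and (17) shows that $\Gamma N$ is a supermartingale.

**Step 4: The first-order condition.** At time $t$, give the agent extra wealth $\delta$, and let her consume it at rate $\delta/h$ on $[t,t+h]$. This strategy lies in $\mathcal A_t$. Letting $\delta\downarrow0$ in (16) gives
$$\Gamma_t\ge\mathbb E_t\Big[\frac1h\int_t^{t+h}U'(s,c_s^*)\,ds\Big].$$
Lebesgue differentiation, applied to truncations of $U'(c^*)$, and Fatou's lemma give $\Gamma\ge U'(c^*)>0$ a.e. Hence the supermartingale $\Gamma$ is strictly positive.

On $\{c^*>0\}$ we have $U'(c^*)\le\Gamma\le\Upsilon=U'(c^*)$. On $\{c^*=0\}$ we have $\Gamma\ge U'(0)$. Therefore
$$c^*=I(\Gamma),\qquad(\Upsilon-\Gamma)\,c^*=0\quad\text{a.e.}\tag{18}$$
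□

### G Proof of Theorem 1

**(a)** By Proposition 1, $V$ is closed, concave and nondecreasing on $\mathbb R$. Proposition 2 and the Fenchel–Moreau theorem give the first identity in (8). Strict concavity of $V$ makes $J$ continuously differentiable. The minimizers in (8) are exactly the supergradients of $V$ at $x$, and these exist for $x>\bar x$.

For $y\ge1$, the bound $V(x')\le J(1)+x'$ gives
$$V(\bar x)-\bar xy\le J(y)\le J(1)-(y-1)\bar x.$$
This proves the second identity.

**(b)** Every strategy in $\mathcal A_0$ satisfies (9). It therefore suffices to show that $W_0(c)\le V(x)$ for a solvent $(X,c)$ with $X_0=x$ that satisfies (9).

First let $x>\bar x$. Take a supergradient $y$ and a pair $(H,Z)$ with finite gap $g=\mathfrak L(y;H,Z)+xy-V(x)$. Write $G^*$ and $K^*$ for the processes associated with $(X^*,c^*)$.

For a finite stopping time $\sigma$ and $(X',c')\in\mathcal A_\sigma$, we have $G_\sigma(X',c')\ge0$ and $W_\sigma(c')\ge P_\sigma$. By (4),
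$$yH_\sigma(X_\sigma^*-X_\sigma')\le G_\sigma^*+(1+Z_\sigma)(W_\sigma^*-P_\sigma).$$
Taking the essential infimum of $X_\sigma'$ and using (9), we may replace $X_\sigma'$ by $X_\sigma$. The resulting inequality also holds on $\{\sigma<\infty\}$ for an arbitrary stopping time, by considering $\sigma\wedge k$.

For any solvent strategy with initial wealth $x$, Lemma 1(a) gives
$$\mathbb E\int_0^\sigma H(c-e)\,dt+\mathbb E[H_\sigma X_\sigma;\sigma<\infty]=x-K_0+\mathbb E[K_\sigma;\sigma<\infty]\in[x-K_0,x].$$
Apply this to both strategies. Since $yK_0^*\le g$ and $\mathbb E[G_\sigma^*;\sigma<\infty]\le g$, we obtain
$$y\,\mathbb E\int_0^\sigma H(c-c^*)\,dt\le2g+\mathbb E\big[(1+Z_\sigma)(W_\sigma^*-P_\sigma);\sigma<\infty\big].\tag{19}$$

Let $D=1/(1+Z)$ and $\sigma_a=\inf\{t\ge0:D_t\le a\}$ for $a\in(0,1)$. Then
$$D_t=\int_0^11_{\{t<\sigma_a\}}\,da,\qquad(1+Z_t)(D_{t-}-D_t)\le Z_t-Z_{t-}.$$
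Integrating (19) at $\sigma_a$ over $a$ gives
$$\mathbb E\int_0^\infty\Upsilon^{H,Z}(c-c^*)\,dt\le2g+\mathbb E\int_{[0,\infty)}(W^*-P)\,dZ\le3g.$$
Since $U(c)-U(c^*)\le\phi(\Upsilon^{H,Z},c^*)+\Upsilon^{H,Z}(c-c^*)$, it follows that $W_0(c)\le V(x)+4g$. By Proposition 2, $g$ can be made arbitrarily small.

For $x=\bar x$, add cash $\delta>0$ and use continuity of $V$ as $\delta\downarrow0$. Uniqueness follows from strict concavity of $U$, since (9) is a convex constraint.

**(c)** This is part of Proposition 4.

**(d)** Let $x>\bar x$ and let $y$ be any supergradient. Proposition 3 gives a càdlàg $\Upsilon$ with $\Upsilon_0=y$ and $\Upsilon=U'(c^*)$ a.e. Thus $c^*$ determines $y$, and $V$ is differentiable at $x$. A differentiable concave function is $C^1$. □

### H Proof of Theorem 2

We write $\simeq$ for equality of differentials up to a local martingale.

**Step 1: Factorization.** This step is standard; compare Larsen and Žitković (2007). Let $\Xi$ be either $\Upsilon$ or $\Gamma$. Then $\Xi N$ is a supermartingale for every strictly positive self-financing $N$. For $\Gamma$ this is Proposition 4. For $\Upsilon$, apply Proposition 3(c) to $(X^*+N,c^*)$.

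A strictly positive càdlàg supermartingale has a unique factorization $\Xi=\Xi_0HD$, where $H$ is a positive local martingale, $D$ is predictable and nonincreasing, and $H_0=D_0=1$ (Jacod and Shiryaev, 2003, Theorem II.8.21). We claim that $H\in\mathcal D$.

Let $A^i$ be the finite variation part of $S^i$, and set $C^i=A^i+\int H_-^{-1}\,d[H,S^i]$. This process is continuous, and $d(HS^i)\simeq H_-\,dC^i$. For $N=\mathcal E(\int\vartheta\,dS)$ with $\vartheta$ bounded and predictable,
$$d(HDN)\simeq H_-N\,(D\,\vartheta\cdot dC+dD).$$
Hence $D\,\vartheta\cdot dC\le-dD$. Take $\vartheta^i$ to be $k$ times the predictable sign of $dC^i$, and the other components zero. This gives $kD\,|dC^i|\le-dD$ for all $k$. So $C^i=0$, which proves the claim.

Consequently, if $\eta=\eta_q+\int_q^\cdot\pi\,dS+F$ with $F$ continuous and of finite variation, then
$$d(\Xi\eta)\simeq\Xi_-\,dF+\Xi_0H_-\eta\,dD.\tag{20}$$
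From now on, write $\Upsilon=yHD$ and $\Gamma=y^*H^*D^*$.

**Step 2: Where $D$ can decrease.** Fix $q\in\mathbb Q_+$ and $(X,c)\in\mathcal A_q$. The process $\xi=X^*-X$ is continuous, with
$$d\xi=(\pi^*-\pi)\,dS+(c-c^*)\,dt.$$
The processes $W(c)+\int U(c)\,dt$ and $W^*+\int U(c^*)\,dt$ are martingales. By (20),
$$dR+\rho\,dt\simeq-yH_-\xi\,dD.$$
By Proposition 3(c), this predictable finite variation term is nonpositive. As $dD\le0$, we conclude that
$$\xi^+\,dD=0\quad\text{on }(q,\infty).\tag{21}$$

**Step 3: Comparison of $\Upsilon$ and $\Gamma$.** Put $\Theta=\Upsilon-\Gamma\ge0$. Tanaka's formula gives $d\xi^+=1_{\{\xi>0\}}\,d\xi+\frac12\,dL$, where $L$ is continuous and nondecreasing. Apply (20) with $\eta=\xi^+$ to both $\Upsilon$ and $\Gamma$. Using (21), and $\Theta c^*=0$ from (18), we find
$$d(\Theta\xi^+)\simeq\Theta1_{\{\xi>0\}}\,c\,dt+\tfrac12\Theta_-\,dL-y^*H_-^*\xi^+\,dD^*.\tag{22}$$
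All three terms are nonnegative, so $\Theta\xi^+$ is a local submartingale on $[q,\infty)$. By (6),
$$0\le\Theta_t\xi_t^+\le\Upsilon_t\xi_t^+\le(W_t^*-W_t(c))^+\le\mathbb E_t\int_t^\infty|U(c^*)-U(c)|\,ds.$$

Restrict to an $\mathcal F_q$-set on which $\mathbb E_q\int_q^\infty|U(c)|\,ds$ is bounded. There, $\Theta\xi^+$ is of class (D), so it is a true submartingale. Its expectation tends to zero as $t\to\infty$, so it vanishes identically. Such sets exhaust $\Omega$. By uniqueness of the Doob–Meyer decomposition, each term in (22) also vanishes. We have shown that
$$(\Upsilon-\Gamma)(X^*-X)^+=0\ \text{ on }[q,\infty),\qquad(X^*-X)^+\,dD^*=0\ \text{ on }(q,\infty).\tag{23}$$

**Step 4: Parts (a) and (b).** Let $x>\bar x$ and let $y$ be any supergradient. Use (23) with $q=0$ and a strategy with $X_0=\bar x$. This gives
$$y=\Upsilon_0=\Gamma_0=V'(x+).$$
The supergradient is therefore unique, which proves (a). Part (b) follows from Proposition 4 and Step 1, with $Z^*=1/D^*-1$.

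**Step 5: Part (c).** The inequality $X_\sigma^*\ge b_\sigma$ holds by definition. For $(X,c)\in\mathcal A_q$, the set $\{t>q:X_t^*>X_t\}$ is open, and by (23) it has $dZ^*$-measure zero. It is therefore disjoint from $\operatorname{supp}dZ^*$. Hence $X_\sigma^*\le X_\sigma$ a.s. on $\{q<\sigma,\ \sigma\in\operatorname{supp}dZ^*\}$. Taking the essential infimum proves (c).

**Step 6: Part (d).** Since $X_\sigma^*\ge b_\sigma$, concavity of $V_\sigma$ gives $\Gamma_\sigma\le\bar\nu_\sigma$. So, for $\sigma\le t$,
$$Y_\sigma^*/\bar\nu_\sigma\le1+Z_\sigma^*\le1+Z_t^*.$$

For the reverse inequality, fix a rational $a>0$ and let $\sigma=t\wedge\inf\{s:Z_s^*\ge a\}$. On $\{Z_t^*\ge a\}$, the time $\sigma$ is positive and belongs to $\operatorname{supp}dZ^*$. By (c), $\Gamma_\sigma=\bar\nu_\sigma$ on this event, and thus
$$Y_\sigma^*/\bar\nu_\sigma=1+Z_\sigma^*\ge1+a.$$
Taking the supremum over rational $a$ gives (10). □
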